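\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\proj}{\mathrm{proj}}

\title{Superlinear Convergence of Tikhonov Continuation for Subanalytic Problems, with Applications to Monotone Inclusions and DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Tikhonov regularization, combined with extrapolation and finite-difference Newton steps, converges superlinearly to the least-norm zero of every maximal monotone operator on $\R^n$ that has a zero and a subanalytic graph. The method evaluates one fixed resolvent, $n+3$ times per iteration after a finite start-up. It needs no smoothness, uniqueness or strict complementarity, and no condition on the modulus of $R$-continuity. It also converges superlinearly to a critical point of every DC function $g-h$ with bounded sublevel sets, $h$ finite, and $\partial g,\partial h$ subanalytic. The results are asymptotic and assume exact arithmetic. The order of convergence depends on the problem, and we prove that no deterministic method based on resolvent evaluations can avoid this.
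\end{abstract}

\section{Introduction}

We ask how fast one can compute a point $x\in\R^n$ with
\begin{equation}\label{main}
0\in Ax,
\end{equation}
when $A:\R^n\rightrightarrows\R^n$ is maximal monotone and is known only through its resolvent $J_A=(Id+A)^{-1}$. We ask the same question for the inclusion $0\in\partial g(x)-\partial h(x)$ of DC (difference of convex) programming.

The usual answers depend on the continuity of $A^{-1}$ at zero. Rockafellar \cite{Rock} proved linear convergence of the proximal point algorithm under a Lipschitz condition that forces the solution to be unique. Le \cite{Le} allowed several solutions and an arbitrary modulus $\rho$ through the notion of $R$-continuity; see also \cite{LMT,LT}. It is shown in \cite{Le} that the solution $x_\eps$ of the Tikhonov problem
\begin{equation}\label{tik}
0\in Ax_\eps+\eps x_\eps
\end{equation}
is within $O(\sqrt{\rho(\eps\|\tilde x\|)})$ of the least-norm solution $\tilde x$. For DC programs, the same paper shows that $R$-continuity drives the distance from the forward-backward iterates to the critical set to zero.

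For subanalytic data, which include semialgebraic and real analytic data, the modulus is locally of H\"older type, but its exponent can be arbitrarily small. The guaranteed rates of the proximal algorithm, of DCA and of Halpern's iteration are then sublinear \cite{AB,BGBS,LHP}. Newton-type methods converge superlinearly under a Lipschitz error bound \cite{Fischer,YF} or a H\"older bound with a sufficiently large exponent \cite{AAFV,MYZZ}, together with differentiability assumptions. In semidefinite programming, the classical superlinear results assume strict complementarity \cite{LSZ}.

We prove that, for subanalytic data, superlinear convergence requires none of these conditions. We write the problem as $F(x)=0$, with $F$ locally Lipschitz and subanalytic, and follow the solutions of
\begin{equation}\label{G}
G_\eps(x):=F(x)+\eps x-\eps^2w=0
\end{equation}
as $\eps\to0$. There are three main results.
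\begin{itemize}
\item For almost every $w$ in the unit ball and all small $\eps$, the solutions of \eqref{G} in a given ball are smooth, nonsingular points of $G_\eps$. Their conditioning is $O(\eps^{-2})$, however degenerate $F$ is (Theorem \ref{reg}).
\item Suppose that \eqref{G} can be solved approximately within a bounded set, by any method however slow. Then one deterministic algorithm, which is given no constant of the problem, converges to a zero of $F$ with an order greater than one (Theorem \ref{super}). It reaches accuracy $\delta$ with $O(\log\log(1/\delta))$ evaluations. This gives the least-norm solution of \eqref{main} (Theorem \ref{mono}) and a critical point of a DC program with $h$ finite and bounded sublevel sets (Theorem \ref{dc}).
\item For deterministic methods, the bound $\log\log(1/\delta)$ cannot be improved, and no order greater than one per evaluation is valid for all subanalytic problems (Theorem \ref{lower}).
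\end{itemize}
The upper bounds are asymptotic statements in exact real arithmetic, with constants depending on the problem. The start-up is finite, but we do not bound its cost, which may be very large.

Several ingredients come from earlier work. Homotopies with a generic anchor are due to Chow, Mallet-Paret and Yorke \cite{CMY}, and generic regularity of a fixed semialgebraic problem is studied in \cite{DIL}. Extrapolation in a fractional power of the parameter is the power series endgame of Morgan, Sommese and Wampler \cite{MSW} for analytic systems. Stoer, Wechs and Mizuno \cite{SWM} used the square root of the parameter to obtain superlinear convergence for degenerate linear complementarity problems, and Puiseux expansions of semidefinite central paths are studied in \cite{BM}. Deflation \cite{LVZ} restores quadratic convergence at isolated singular roots of polynomial systems by using higher derivatives. We know of no earlier superlinear result that covers all the nonsmooth problems above, whose solutions may be nonisolated, using only values of the map.

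Section 2 collects the tools from subanalytic geometry. Section 3 contains the three main results, and Section 4 applies them to convex and DC problems. Section 5 concludes.

\section{Notations and preliminaries}

The closed and open Euclidean unit balls of $\R^n$ are denoted by $\ball$ and $U$. We write $d(x,K)$ and $\proj_K(x)$ for the distance to and the projection onto a closed convex set $K$, and $F'$ for the Jacobian of $F$.

\begin{definition}[\cite{Le}]
A mapping $\mathcal A:\R^n\rightrightarrows\R^n$ with $\mathcal A(0)\ne\emptyset$ is \emph{$R$-continuous at zero}, with radius $\sigma>0$ and modulus $\rho$, if
\[
\mathcal A(y)\subset\mathcal A(0)+\rho(\|y\|)\ball\qquad\text{whenever }\|y\|\le\sigma .
\]
Here $\rho$ is nondecreasing and $\rho(0^+)=\rho(0)=0$. If $\rho$ is linear, $\mathcal A$ is \emph{$R$-Lipschitz continuous} at zero. The \emph{truncated} notions use $\mathcal A(y)\cap d(0,\mathcal A(0))\ball$ on the left.
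\end{definition}

If $A$ is maximal monotone, then $J_A$ is nonexpansive and $Id-J_A$ is monotone. If moreover $S=A^{-1}(0)\neq\emptyset$ and $\tilde x=\proj_S(0)$, the solution of \eqref{tik} satisfies
\begin{equation}\label{path}
\langle x_\eps,x_\eps-\tilde x\rangle\le0,\qquad \|x_\eps\|\le\|\tilde x\|,\qquad \lim_{\eps\to0}x_\eps=\tilde x ;
\end{equation}
see \cite{BC} or \cite[Theorem 1]{Le}.

A set is \emph{subanalytic} if, near every point of the ambient space, it is the projection of a bounded semianalytic set. We call a set \emph{definable} if it belongs to the o-minimal structure $\R_{\rm an}$ of globally subanalytic sets. This structure contains all semialgebraic sets and all bounded subanalytic sets. A mapping is called subanalytic or definable if its graph is. The following facts are standard \cite{vdD86,vdD,vdDM}.

\begin{proposition}\label{facts}
\begin{enumerate}
\item[(a)] A set described by a first-order formula in definable sets is definable. A definable set has finitely many connected components, and they are definable.
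\item[(b)] Definable maps do not increase dimension. If all fibers of a definable surjection $E\to E'$ have dimension $k$, then $\dim E=\dim E'+k$. If $E\ne\emptyset$ is definable, then $\dim(\overline E\setminus E)<\dim E$. A definable subset of $\R^n$ has dimension less than $n$ if and only if its interior is empty, and it is then Lebesgue null.
\item[(c)] A definable map on an open subset of $\R^n$ is $C^2$ outside a relatively closed definable set of dimension less than $n$.
\item[(d)] (Puiseux expansion.) If $x:(0,\eps_1)\to\R^n$ is bounded and definable, then for some integer $q\ge1$ the map $s\mapsto x(s^q)$ coincides, for small $s>0$, with a map analytic near $0$.
\end{enumerate}
\end{proposition}

\begin{definition}
A map $F:\R^n\to\R^n$ is \emph{tame} if it is locally Lipschitz and subanalytic.
\end{definition}

\begin{remark}
A locally Lipschitz map is tame exactly when its restrictions to balls are definable. Hence sums and compositions of tame maps are tame. The resolvent of a subanalytic maximal monotone operator is tame, since the two graphs differ by a linear isomorphism. This covers $\partial g$ when the proper lower semicontinuous convex function $g$ is semialgebraic, is real analytic on $\R^n$, or is the sum of two convex functions of these kinds.
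\end{remark}

The next lemma is of a familiar type in o-minimal geometry. We prove the form that we need.

\begin{lemma}\label{der}
Let $V\subset\R^n$ be an open ball and let $\varphi:V\times(0,\eps_1)\to\R$ be bounded, definable and $C^1$. For almost every $\bar w\in V$, the partial gradient $\nabla_w\varphi(w,\eps)$ remains bounded as $(w,\eps)\to(\bar w,0)$.
\end{lemma}

\begin{proof}
Fix $i$ and put $\chi=\arctan(\partial\varphi/\partial w_i)$. Let $L(w)$ be the set of cluster values of $\chi$ at $(w,0)$. It is a nonempty compact interval, being a decreasing intersection of closures of images of convex sets under $\chi$.

The graph of $\chi$ has dimension $n+1$. The definable set $\{(w,0,t):w\in V,\ t\in L(w)\}$ lies in the closure of this graph and is disjoint from it, so it has dimension at most $n$. By Proposition \ref{facts}(b), $L(w)$ is a single point for almost every $w$.

Suppose that the definable set $\{w:L(w)=\{\pi/2\}\}$ has an interior point. It then contains a compact segment parallel to the $i$-th axis. By compactness, $\partial\varphi/\partial w_i\to+\infty$ uniformly on this segment as $\eps\to0$, which contradicts the boundedness of $\varphi$. So this set is null, and the same holds with $-\pi/2$. Hence $\partial\varphi/\partial w_i$ has a finite limit at $(\bar w,0)$ for almost every $\bar w$.
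\end{proof}

\section{Main result}

Let $F$ be tame and let $G_\eps$ be given by \eqref{G}. This is Tikhonov regularization with the moving anchor $\eps w$. The vector $w$ provides genericity, while the anchor still tends to the origin. Part (ii) of the first theorem is an $R$-Lipschitz estimate for $G_\eps^{-1}$. Its exponents do not depend on $F$ or on $n$.

\begin{theorem}\label{reg}
Let $F$ be tame and $R>0$. There is an open set $W\subset U\setminus\{0\}$, of full measure in $U$, with the following property. For each $w\in W$ there are constants $c,C,\bar s>0$, an integer $q\ge1$ and finitely many maps $\xi_1,\dots,\xi_p$ (possibly none), analytic near $[0,\bar s]$, such that for $0<s\le\bar s$ and $\eps=s^q$:
\begin{enumerate}
\item[(i)] $G_\eps^{-1}(0)\cap R\ball=\{\xi_1(s),\dots,\xi_p(s)\}$;
\item[(ii)] $G_\eps^{-1}(y)\cap R\ball\subset\{\xi_1(s),\dots,\xi_p(s)\}+C\eps^{-2}\|y\|\ball$ whenever $\|y\|\le c\eps^2$;
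\item[(iii)] on each ball $\xi_i(s)+c\eps^2\ball$, the Jacobian $G_\eps'$ exists and is $C\eps^{-2}$-Lipschitz. The matrix $G_\eps'(\xi_i(s))$ is invertible, and its inverse has norm at most $C\eps^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Gamma_\eps(x)=\eps^{-2}(F(x)+\eps x)$ and $\Pi(x,\eps)=(\Gamma_\eps(x),\eps)$, so that $G_\eps=\eps^2(\Gamma_\eps-w)$.

\emph{Step 1: the exceptional set.} By Proposition \ref{facts}(c), there is a closed definable set $Z\subset R\ball$ of dimension less than $n$, containing the boundary sphere, such that $F$ is $C^2$ on $R\ball\setminus Z$. Let $E$ consist of the pairs $(x,\eps)\in R\ball\times(0,1)$ such that either $x\in Z$, or $x\notin Z$ and $F'(x)+\eps Id$ is singular. A matrix has finitely many eigenvalues, so $\dim E\le n$. Hence $D=\Pi(E)$ has dimension at most $n$. The set of $w$ with $(w,0)\in\overline D$ embeds in $\overline D\setminus D$, and is therefore null. Consequently almost every point of $U$ lies in an open ball $V\subset U$ such that
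\[
Q=V\times(0,\eps_1)\quad\text{does not meet }D
\]
for some $\eps_1\in(0,1)$.

\emph{Step 2: the branches.} For such a set $Q$, let $\Sigma=\Pi^{-1}(Q)\cap(R\ball\times(0,1))$. Since $\Sigma\cap E=\emptyset$, the set $\Sigma$ is open and $\Pi:\Sigma\to Q$ is a local $C^2$ diffeomorphism. It is proper because $R\ball$ is compact. So it is a finite covering, possibly empty, and the covering is trivial because $Q$ is convex. Its sheets are the components of $\Sigma$, which are definable. We obtain definable $C^2$ maps $X_1,\dots,X_p:Q\to R\ball\setminus Z$ with
\begin{equation}\label{sheets}
\Gamma_\eps^{-1}(v)\cap R\ball=\{X_1(v,\eps),\dots,X_p(v,\eps)\}\qquad\text{for }(v,\eps)\in Q .
\end{equation}

The maps $X_i$ and $F'\circ X_i$ are definable, $C^1$ and bounded, the latter because $F$ is Lipschitz on $R\ball$. Apply Lemma \ref{der} to their entries. Around almost every point of $V$, we can shrink $V$ and $\eps_1$ so that, for some $C_1$,
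\begin{equation}\label{lip}
X_i(\cdot,\eps)\text{ and }F'(X_i(\cdot,\eps))\text{ are $C_1$-Lipschitz on $V$ for all $i$ and all }\eps<\eps_1 .
\end{equation}
Let $W$ be the union of all balls $V$ obtained in this way, with the origin removed. It is open. It has full measure because countably many of the balls from Step 1 cover almost all of $U$.

\emph{Step 3: the estimates.} Fix $w\in W$ and a corresponding ball $V\ni w$. By Proposition \ref{facts}(d), there is a common $q$ such that all the maps $\xi_i(s)=X_i(w,s^q)$ extend analytically to $0$. Together with \eqref{sheets}, this gives (i) for small $\bar s$.

Let $\ell-1$ be a Lipschitz constant of $F$ on $(R+1)\ball$, and choose $c\in(0,1)$ with $w+\ell c\ball\subset V$. If $x\in R\ball$ and $y=G_\eps(x)$ has norm at most $c\eps^2$, then $x=X_i(w+\eps^{-2}y,\eps)$ for some $i$. So (ii) follows from \eqref{lip}.

Differentiating $\Gamma_\eps(X_i(v,\eps))=v$ in $v$ gives $G_\eps'(X_i)\,\partial_vX_i=\eps^2Id$. Hence $\|G_\eps'(\xi_i(s))^{-1}\|\le C_1\eps^{-2}$.

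Finally, let $\Omega=\xi_i(s)+c\eps^2\ball$. The map $\Gamma_\eps$ is $\ell\eps^{-2}$-Lipschitz on $\Omega$, so $\Gamma_\eps(\Omega)\subset V$. The set
\[
\{x\in\Omega:X_i(\Gamma_\eps(x),\eps)=x\}=\Omega\cap X_i(V,\eps)
\]
contains $\xi_i(s)$. It is closed by continuity, and it is open in $\Omega$ because $X_i(V,\eps)$ is open. So it equals $\Omega$. On $\Omega$, the Jacobian $F'$ therefore exists and is the composition of $F'(X_i(\cdot,\eps))$ with $\Gamma_\eps$. By \eqref{lip} it is $C_1\ell\eps^{-2}$-Lipschitz, which completes (iii).
\end{proof}

Theorem \ref{reg} lets us use Newton steps although $F$ is nonsmooth. Given $y$ and $\eps$, let $B$ be the matrix with columns $\eps^{-9}(G_\eps(y+\eps^9e_i)-G_\eps(y))$, where $e_1,\dots,e_n$ is the standard basis. If $B$ is invertible, define the \emph{corrector} $\Nw_\eps$ by
\[
y'=y-B^{-1}G_\eps(y),\qquad \Nw_\eps(y)=y'-B^{-1}G_\eps(y').
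\]
It uses $n+2$ values of $F$.

\begin{lemma}\label{corr}
In the setting of Theorem \ref{reg}, let $\xi$ be one of the maps $\xi_i$ and let $M>0$. For all sufficiently small $\eps=s^q$ and all $y$ with $\|y-\xi(s)\|\le M\eps^9$, the point $\Nw_\eps(y)$ is defined and $\|\Nw_\eps(y)-\xi(s)\|\le\eps^{18}$.
\end{lemma}

\begin{proof}
Put $x=\xi(s)$. For small $\eps$, the ball $\Omega=x+(M+1)\eps^9\ball$ lies in the ball of Theorem \ref{reg}(iii). Thus $\|G'_\eps-G'_\eps(x)\|=O(\eps^7)$ on $\Omega$, and $\|B-G_\eps'(x)\|=O(\eps^7)$. Since $\|G_\eps'(x)^{-1}\|\le C\eps^{-2}$, the matrix $B$ is invertible for small $\eps$, with $\|B^{-1}\|\le2C\eps^{-2}$. For $v\in\Omega$,
\[
v-B^{-1}G_\eps(v)-x=B^{-1}\Big(B-\int_0^1G'_\eps(x+t(v-x))\,dt\Big)(v-x).
\]
Each of the two steps therefore multiplies the error by $O(\eps^5)$. The final error is $O(\eps^{19})$, uniformly in $y$.
\end{proof}

The corrector works only very close to the path. We reach the path once with a slow method, and then stay close to it by extrapolation.

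\begin{definition}
A \emph{starter} for $F$ is a deterministic procedure which, given $\eps\in(0,1)$ and $w\in U$, returns after finitely many evaluations of $F$ a point $y$ with $\|G_\eps(y)\|\le\eps^{11}$. All the returned points must lie in one bounded set, which need not be known.
\end{definition}

Section 4 shows that elementary fixed-point and gradient iterations are starters.

\medskip
\noindent\textbf{Run$(w,q,N)$.} Given $w\in U$ and integers $q,N\ge1$, put
\[
m=18q,\qquad \theta=2^{1/m},\qquad \eps_j=2^{-N\theta^j},\qquad s_j=\eps_j^{1/q}\qquad(j\ge0).
\]
Thus $\eps_{j+1}=\eps_j^\theta$ and $\eps_{j+m}=\eps_j^2$.
\begin{enumerate}
\item Obtain $y$ from the starter with $(\eps_0,w)$, and set $z_0=\Nw_{\eps_0}(y)$.
\item For $j=1,\dots,m-1$, start from $z_{j-1}$ and decrease $s$ from $s_{j-1}$ to $s_j$ in $\lceil\eps_j^{-9}\rceil$ equal steps. At each new value of $s$, apply $\Nw_{s^q}$ to the current point. Call the result $z_j$.
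\item For $j=m,m+1,\dots$, compute
\begin{equation}\label{iter}
y_j=\sum_{i=j-m}^{j-1}\lambda_{ji}z_i,\qquad
\lambda_{ji}=\prod_{\substack{j-m\le l<j\\ l\ne i}}\frac{s_j-s_l}{s_i-s_l},\qquad z_j=\Nw_{\eps_j}(y_j).
\end{equation}
With $d_j=\|z_j-z_{j-1}\|$, test whether
\begin{equation}\label{test}
\|G_{\eps_j}(z_j)\|\le\eps_j^2,\qquad \|z_j-y\|\le\frac1N,\qquad d_j\le\min\Big\{\frac{d_{j-1}}3,\ Nd_{j-1}^{\,\theta}\Big\}.
\end{equation}
\end{enumerate}
The run is \emph{abandoned} as soon as a matrix $B$ is singular or \eqref{test} fails.

\medskip
\noindent\textbf{Algorithm 1.} Fix an integer $N_0\ge1$ and a sequence $(w_N,q_N)_{N\ge N_0}$ in which every pair of $(U\cap\mathbb Q^n)\times\{1,2,\dots\}$ occurs infinitely often. Starting with $N=N_0$, execute Run$(w_N,q_N,N)$. Whenever a run is abandoned, increase $N$ by one and begin the next run.

\medskip
None of these choices depends on $F$. One iteration of Step 3, including the test, uses $n+3$ values of $F$ and one factorization of an $n\times n$ matrix.

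\begin{theorem}\label{super}
Let $F$ be a tame map with a starter. Then Algorithm 1 abandons only finitely many runs. The iterates of its last run converge to a zero $\bar z$ of $F$, and
\begin{equation}\label{order}
\|z_{j+1}-\bar z\|\le6N\|z_j-\bar z\|^\theta\qquad\text{for all }j\ge m,
\end{equation}
where $N$, $m$ and $\theta>1$ are the parameters of that run. In particular, an iterate within $\delta$ of $\bar z$ is obtained after $O(\log\log(1/\delta))$ evaluations of $F$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Let $R\ball$ contain the outputs of the starter. The set $W$ of Theorem \ref{reg} is open and nonempty, so it contains a rational point $w$. Let $q$ be the corresponding integer. In Steps 1 and 2 we show that Run$(w,q,N)$ is never abandoned if $N$ is large. As the pair $(w,q)$ occurs infinitely often, this proves the first assertion. The constants in these two steps do not depend on $N$ or $j$, and are chosen to work for all the finitely many branches $\xi_i$.

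\emph{Step 1: the run follows one branch.} For large $N$, Theorem \ref{reg}(ii) gives a branch $\xi$ with $\|y-\xi(s_0)\|\le C\eps_0^9$. We claim that all correctors are defined and
\begin{equation}\label{track}
\|z_j-\xi(s_j)\|\le\eps_j^{18}\qquad\text{for all }j\ge0 .
\end{equation}
Let $L_1$ bound $\|\xi'\|$ and let $L_2$ bound $\sqrt n\,\|\xi^{(m)}\|/m!$ on $[0,\bar s]$. Put
\[
M=\max\{C,\ 1+L_1,\ m2^m+L_2\}.
\]
Take $N$ so large that Lemma \ref{corr} applies with this $M$ for all $\eps\le\eps_0$, and that $s_0^{\theta-1}\le1/2$. Then \eqref{track} holds for $j=0$, and $s_{j+1}/s_j=s_j^{\theta-1}\le1/2$ for all $j$.

Consider one move from $s'$ to $s$ in Step 2 of the run, where $s_j\le s<s'\le s_{j-1}$. By induction, the current point is within $(s')^{18q}\le\eps_{j-1}^{18}\le\eps_j^9$ of $\xi(s')$. As $s'-s\le\eps_j^9$, it is within $(1+L_1)\eps_j^9\le Ms^{9q}$ of $\xi(s)$. By Lemma \ref{corr}, the corrected point is within $s^{18q}$ of $\xi(s)$. This proves \eqref{track} for $j<m$.

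Now let $j\ge m$ and assume \eqref{track} for smaller indices. In each factor of $\lambda_{ji}$ we have $|s_j-s_l|\le s_l$ and $|s_i-s_l|\ge s_l/2$. Hence $|\lambda_{ji}|\le2^m$. The remainder formula for Lagrange interpolation, applied to each coordinate, gives
\[
\Big\|\sum_i\lambda_{ji}\xi(s_i)-\xi(s_j)\Big\|\le L_2\prod_{i=j-m}^{j-1}|s_j-s_i|\le L_2s_{j-m}^m=L_2\eps_{j-m}^{18}.
\]
Since $\eps_{j-m}^{18}=\eps_j^9$, we obtain
\[
\|y_j-\xi(s_j)\|\le(m2^m+L_2)\eps_{j-m}^{18}\le M\eps_j^9 .
\]
Lemma \ref{corr} now gives \eqref{track} for $j$.

\emph{Step 2: the tests are passed.} Let $\ell$ be a Lipschitz constant of all the maps $G_\eps$, $\eps<1$, on $(R+1)\ball$. Letting $s\to0$ in $G_{s^q}(\xi(s))=0$ gives $F(\xi(0))=0$. Thus, with $\eps=s^q$,
\[
\ell\|\xi(s)-\xi(0)\|\ge\|G_\eps(\xi(0))\|=\|\eps\xi(0)-\eps^2w\|\ge\eps^2\|w\|
\]
for small $s$, whether or not $\xi(0)=0$. Since $w\ne0$ and $\xi$ is analytic,
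\[
\xi(s)=\xi(0)+s^\nu v+O(s^{\nu+1})\qquad\text{with }v\ne0\text{ and }1\le\nu\le2q .
\]
By \eqref{track}, also $z_j=\xi(0)+s_j^\nu v+O(s_j^{\nu+1})$. As $N\to\infty$, both $s_j$ and $s_{j+1}/s_j$ tend to zero uniformly in $j$. Hence $d_j=\|v\|s_{j-1}^\nu(1+o(1))$ uniformly in $j\ge1$. Using $s_{j-1}=s_{j-2}^\theta$, we get
\[
d_j/d_{j-1}\to0,\qquad d_j/d_{j-1}^{\,\theta}\to\|v\|^{1-\theta}\qquad\text{uniformly in }j\ge2 .
\]
Moreover, $\|G_{\eps_j}(z_j)\|\le\ell\eps_j^{18}$ and $\|z_j-y\|=O(s_0)=O(2^{-N/q})$. So \eqref{test} holds for every $j\ge m$ once $N$ is large.

\emph{Step 3: convergence of the last run.} The last run may have other parameters than those considered above, so we now use only \eqref{test}. Since $d_j\le d_{j-1}/3$, the sequence $(z_j)$ converges to some $\bar z$, and
\[
\tfrac12d_{j+1}\le\|z_j-\bar z\|\le\tfrac32d_{j+1}\qquad(j\ge m).
\]
The first test gives $F(\bar z)=0$. The third gives
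\[
\|z_{j+1}-\bar z\|\le\tfrac32Nd_{j+1}^{\,\theta}\le\tfrac32\,2^\theta N\|z_j-\bar z\|^\theta,
\]
which proves \eqref{order}. The numbers $r_j=(6N)^{1/(\theta-1)}\|z_j-\bar z\|$ tend to zero and satisfy $r_{j+1}\le r_j^\theta$. Hence $r_j\le\exp(-\kappa\theta^j)$ for some $\kappa>0$ and all large $j$. The abandoned runs and the first two steps of the last run use finitely many evaluations, and each later iteration uses $n+3$. The bound on the number of evaluations follows.
\end{proof}

\begin{remark}
i) The proof shows that for almost every $w$, a single run succeeds if $q$ is a Puiseux denominator of the branches and $N$ is large. The restarts only remove the need to know these parameters. If $F$ is piecewise affine, the branches are rational in $\eps$ near zero, and $q=1$ suffices.

ii) Monotonicity was not used. For instance, let $T$ be any tame map with bounded range and let $F=Id-T$. By Brouwer's theorem, $G_\eps$ has a zero, and all points with $\|G_\eps\|\le1$ lie in a fixed ball. A search through $\mathbb Q^n$ is then a starter, and Theorem \ref{super} gives a fixed point of $T$.
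\end{remark}

The order $\theta$ depends on the problem. This cannot be avoided, even for strongly monotone Lipschitz operators on the line. The proof adapts the classical interpolation argument for bounding the order of root-finding methods \cite{BWW}.

\begin{theorem}\label{lower}
Let $\theta>1$. Consider any deterministic method which, at step $k\ge1$, chooses a query $x_k\in\R$ and an estimate $\hat x_k\in\R$ from the values $J_A(x_1),\dots,J_A(x_{k-1})$. There are a constant $C$ and a subanalytic function $A:\R\to\R$, with all difference quotients in $[1/3,1]$, whose zero $\bar x$ satisfies
\[
|\hat x_k-\bar x|\ge\exp(-C\theta^k)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Choose an integer $q$ with $\beta:=q(\theta-1)-(\theta-1)^{-1}>0$. For a real power series $P(t)=\sum p_it^i$, use the submultiplicative norm $\|P\|_*=\sum|p_i|2^i$. Let $\mathcal P$ be the set of series with $\|P\|_*\le1$ and $p_i=0$ for $0<i<q$. For $P\in\mathcal P$, put
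\[
\tau(y)=\min\{|y|,1\}^{1/q},\qquad \psi_P(y)=3y+P(\tau(y)),\qquad F_P=\psi_P^{-1}.
\]
For $i\ge q$, the function $\tau^i$ is Lipschitz with constant $i/q\le2^i$. So the difference quotients of $\psi_P$ lie in $[2,4]$, and those of $F_P$ lie in $[1/4,1/2]$. Since $P$ is analytic on $(-2,2)$, the function $F_P$ is subanalytic. Its zero is $P(0)$. Moreover $F_P=Id-J_A$ for $A=(Id-F_P)^{-1}-Id$, and this $A$ has the same zero and the properties in the statement. We may therefore regard the method as querying $F_P$.

Put $r_k=\exp(-\Lambda\theta^k)$ and $c_k=8r_k^q$. Take $\Lambda>0$ so large that, for all $k\ge1$,
\begin{equation}\label{Lam}
c_{k+1}\le c_k/5,\qquad 8q\,3^k(2k)^q\exp(-\Lambda\beta\theta^{k-1})\le2^{-k}.
\end{equation}
Starting from $P_0=0$, we construct polynomials $P_k\in\mathcal P$ with $\|P_k-P_{k-1}\|_*\le2^{-k}$, and answers $y_k$, such that
\[
F_{P_k}(x_i)=y_i\quad\text{and}\quad t_i:=\tau(y_i)\ge r_i\qquad(i\le k).
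\]

Suppose this is done up to $k-1$. The answers so far determine $x_k$ and $\hat x_k$. Let $\pi(t)=\prod_{i<k}(1-t/t_i)$, let $T$ be the Taylor polynomial of $1/\pi$ of degree $q-1$ at zero, and put $\Delta_k=\pi T$. Then $\Delta_k(t)=1+O(t^q)$, and $\Delta_k(t_i)=0$ for $i<k$. The coefficient of $t^l$ in $1/\pi$ lies between $0$ and $(k/r_{k-1})^l$. Hence
\[
\|\Delta_k\|_*\le q\Big(\frac{2k}{r_{k-1}}\Big)^{q-1}\prod_{i=1}^{k-1}\frac3{r_i}.
\]
We have $\sum_{i=1}^{k-1}\theta^i\le\theta^k/(\theta-1)$ and
\[
q\theta^k-(q-1)\theta^{k-1}-\frac{\theta^k}{\theta-1}=\beta\theta^{k-1}.
\]
So \eqref{Lam} gives $c_k\|\Delta_k\|_*\le2^{-k}$.

For some $\omega\in\{-1,0,1\}$, the number $P_{k-1}(0)+\omega c_k$ is at distance at least $c_k/2$ from both $x_k$ and $\hat x_k$. Set $P_k=P_{k-1}+\omega c_k\Delta_k$ and $y_k=F_{P_k}(x_k)$. The earlier answers are preserved, since $\psi_{P_k}(y_i)=\psi_{P_{k-1}}(y_i)=x_i$ for $i<k$. Also $|y_k|\ge|x_k-P_k(0)|/4\ge r_k^q$, so $t_k\ge r_k$. This completes the induction.

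The polynomials $P_k$ converge to some $P\in\mathcal P$, and $F_P(x_i)=y_i$ for all $i$. By \eqref{Lam}, $|P(0)-P_k(0)|\le c_k/4$. Therefore $|\hat x_k-P(0)|\ge c_k/4\ge\exp(-q\Lambda\theta^k)$.
\end{proof}

\section{Application}

\subsection{Convex optimization}

We treat the inclusion \eqref{main}, which contains convex minimization as the case $A=\partial f$. For $F=Id-J_A$ we use the iteration
\begin{equation}\label{start1}
y^+=\frac{J_Ay+\eps^2w}{1+\eps},
\end{equation}
started at the origin and stopped when $\|G_\eps(y)\|\le\eps^{11}$.

\begin{theorem}\label{mono}
Let $A:\R^n\rightrightarrows\R^n$ be maximal monotone and subanalytic, with $S=A^{-1}(0)\ne\emptyset$. Then \eqref{start1} is a starter for $F=Id-J_A$, and Algorithm 1 converges to the least-norm solution $\tilde x$ at the superlinear rate \eqref{order}.

Suppose also that $A^{-1}$ is $R$-continuous at zero in the truncated sense, with radius $\sigma$ and modulus $\rho$, and put $a=\|\tilde x\|$. Then every iterate of any run that passes \eqref{test} and has $a\eps_j\le\sigma$ satisfies
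\begin{equation}\label{post}
\|z_j-\tilde x\|\le(a+2)\eps_j+\sqrt{a\rho(a\eps_j)} .
\end{equation}
\end{theorem}

\begin{proof}
The map $y\mapsto y^+$ is a contraction and $G_\eps(y)=(1+\eps)(y-y^+)$. So the iteration stops.

Put $\mu=\eps/(1+\eps)$ and $v=x_\mu/(1+\eps)$, where $x_\mu$ solves \eqref{tik} with parameter $\mu$. Then $v=x_\mu-\mu x_\mu\in x_\mu+Ax_\mu$. Hence $J_Av=(1+\eps)v$, that is, $F(v)+\eps v=0$. If $\|G_\eps(z)\|\le\eps^2$, then $\|F(z)+\eps z\|\le2\eps^2$. Since $F+\eps Id$ is $\eps$-strongly monotone, this gives $\|z-v\|\le2\eps$. By \eqref{path},
\begin{equation}\label{near}
\|z-x_\mu\|\le(a+2)\eps .
\end{equation}
Thus the outputs of \eqref{start1} are bounded, and Theorem \ref{super} applies. By \eqref{path}, \eqref{near} and the first test in \eqref{test}, the limit is $\tilde x$.

For the last assertion, let $p=\proj_S(x_\mu)$. Since $x_\mu\in A^{-1}(-\mu x_\mu)\cap a\ball$, we have $\|p-x_\mu\|\le\rho(a\eps)$ when $a\eps\le\sigma$. By \eqref{path} and the inequality $\langle\tilde x,p-\tilde x\rangle\ge0$,
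\[
\|x_\mu-\tilde x\|^2\le\langle\tilde x,\tilde x-x_\mu\rangle\le\langle\tilde x,p-x_\mu\rangle\le a\rho(a\eps).
\]
Together with \eqref{near}, this gives \eqref{post}.
\end{proof}

\begin{remark}
Estimate \eqref{post} is a variant of \cite[Theorem 1]{Le}. The new point is that $\eps_j$ can decrease doubly exponentially at a fixed cost per iteration, and without evaluating $J_{\gamma A}$ for large $\gamma$.
\end{remark}

\begin{example}
Consider the conic program
\[
\min\{\langle b,x\rangle:x\in E\cap K\},
\]
where $E$ is an affine subspace and $K$ is a closed convex semialgebraic cone, for instance the cone of positive semidefinite matrices. Assume only that a primal-dual optimal pair with zero duality gap exists. The Douglas--Rachford map
\[
T(z)=z-\proj_K(z)+\proj_E(2\,\proj_K(z)-z-b)
\]
is semialgebraic and is the resolvent of a maximal monotone operator \cite{EB}. Its fixed points are the vectors $x-u$, where $x$ is a primal solution and $u$ is a complementary dual slack. By Theorem \ref{mono}, the pairs $(\proj_K(z_j),\proj_K(z_j)-z_j)$ converge to such a pair $(x,u)$ with error $O(\exp(-\kappa\theta^j))$, for some $\kappa>0$ and $\theta>1$. Slater's condition, strict complementarity and nondegeneracy are not needed.
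\end{example}

\subsection{DC programming}

Let $f=g-h$, where $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $h:\R^n\to\R$ is convex. A point $x$ is \emph{critical} if $\partial g(x)\cap\partial h(x)\ne\emptyset$. Both functions may be nonsmooth. As in \cite{THP}, we use the difference of their Moreau envelopes,
\[
\Phi(z)=\min_x\big\{g(x)+\tfrac12\|x-z\|^2\big\}-\min_x\big\{h(x)+\tfrac12\|x-z\|^2\big\}.
\]
Its gradient $F=J_{\partial h}-J_{\partial g}$ is $2$-Lipschitz. Inserting the minimizer of each problem into the other gives
\begin{equation}\label{sand}
f(J_{\partial g}z)\le\Phi(z)\le f(J_{\partial h}z).
\end{equation}
Fix $x^0\in\mathrm{dom}\,g$ and $u\in x^0+\partial h(x^0)$. We use the iteration
\begin{equation}\label{start2}
y^+=y-\tfrac13G_\eps(y),
\end{equation}
started at $u$ and stopped when $\|G_\eps(y)\|\le\eps^{11}$.

\begin{theorem}\label{dc}
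Let $g,h$ be as above. Suppose that $\partial g$ and $\partial h$ are subanalytic and that the sublevel sets of $f$ are bounded. Then \eqref{start2} is a starter for $F=J_{\partial h}-J_{\partial g}$. The points $x_j=J_{\partial g}z_j$ from the last run of Algorithm 1 converge to a critical point $\bar x$, and
\[
\|x_j-\bar x\|=O(\exp(-\kappa\theta^j))\qquad\text{for some }\kappa>0,\ \theta>1 .
\]
Moreover, $f(\bar x)\le f(x^0)+2^{-N_0}(\|u\|+1)^2+N_0^{-2}$.
\end{theorem}

\begin{proof}
The function $f$ is lower semicontinuous with bounded sublevel sets, so it is bounded below. By \eqref{sand}, so is $\Phi$. The map $G_\eps$ is the $3$-Lipschitz gradient of $\Phi+\frac\eps2\|\cdot-\eps w\|^2$. Each step of \eqref{start2} decreases this function by at least $\|G_\eps(y)\|^2/6$, so the iteration stops. Since $J_{\partial h}u=x^0$, its output satisfies
\begin{equation}\label{level}
\Phi(y)+\tfrac\eps2\|y-\eps w\|^2\le f(x^0)+\tfrac\eps2(\|u\|+1)^2 .
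\end{equation}

By \eqref{sand} and \eqref{level}, the points $J_{\partial g}y$ lie in a fixed sublevel set of $f$, and the vectors $\eps(y-\eps w)$ are bounded. Hence the points
\[
J_{\partial h}y=J_{\partial g}y+G_\eps(y)-\eps(y-\eps w)
\]
are bounded, uniformly in $\eps$ and $w$. Now $y\in J_{\partial h}y+\partial h(J_{\partial h}y)$, and $\partial h$ is bounded on bounded sets because $h$ is finite. So the outputs $y$ are bounded, and \eqref{start2} is a starter.

The map $F$ is tame, so Theorem \ref{super} gives a limit $\bar z$ with $\bar x:=J_{\partial g}\bar z=J_{\partial h}\bar z$. Then $\bar z-\bar x\in\partial g(\bar x)\cap\partial h(\bar x)$. The rate follows from $\|x_j-\bar x\|\le\|z_j-\bar z\|$. Finally, \eqref{sand} and $\nabla\Phi(\bar z)=0$ give
\[
f(\bar x)=\Phi(\bar z)\le\Phi(y)+\|y-\bar z\|^2,
\]
where $y$ is the output of the starter in the last run. We conclude by \eqref{level} with $\eps=2^{-N}$, the second test in \eqref{test}, and $N\ge N_0$.
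\end{proof}

For problems over a compact convex set, it is shown in \cite{Le} that the forward-backward iterates approach the critical set. With tame data, evaluations of the same map yield superlinear convergence to a single critical point.

\begin{corollary}
Let $g,h$ be convex as above. Suppose that $\mathrm{dom}\,g$ is bounded, $\partial g$ is subanalytic, and $h$ is differentiable with $\nabla h$ tame. Put $T(x)=J_{\partial g}(x+\nabla h(x))$. Then $F=Id-T$ has a starter, and Algorithm 1 converges at the rate \eqref{order} to a point $\bar z$ with $\nabla h(\bar z)\in\partial g(\bar z)$.
\end{corollary}

\begin{proof}
The map $F$ is tame, and its zeros are the critical points. Iterate $y^+=(T(y)+\eps^2w)/(1+\eps)$ from the origin, so that $G_\eps(y)=(1+\eps)(y-y^+)$. Put
\[
\hat h=h+\tfrac12\|\cdot\|^2,\qquad \hat g(x)=\frac1{1+\eps}\big(g+\tfrac12\|\cdot\|^2\big)\big((1+\eps)x-\eps^2w\big).
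\]
Then $\nabla\hat h(y)\in\partial\hat g(y^+)$. After one step the iterates lie in $\mathrm{dom}\,\hat g$, which is bounded uniformly in $\eps$ and $w$. Convexity of $\hat g$ and strong convexity of $\hat h$ give
\[
(\hat g-\hat h)(y^+)\le(\hat g-\hat h)(y)-\tfrac12\|y^+-y\|^2 .
\]
Since $\hat g-\hat h$ is bounded below, $G_\eps(y)\to0$ along the iteration. Stopping when $\|G_\eps(y)\|\le\eps^{11}$, after at least one step, defines a starter. Theorem \ref{super} applies.
\end{proof}

\section{Conclusion}

For the finite-dimensional subanalytic problems considered here, a poor modulus of $R$-continuity does not prevent superlinear convergence. A generic Tikhonov term produces paths that are analytic in a root of $\eps$ and whose conditioning is $O(\eps^{-2})$. Following one of them gives accuracy $\delta$ with $O(\log\log(1/\delta))$ evaluations, and this dependence on $\delta$ is optimal for deterministic methods. We have not determined the best order as a function of the Puiseux denominator $q$. Bounding the start-up cost for structured classes such as semidefinite programs, and analyzing the method in finite precision, also remain open.

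\end{document}
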